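\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathcal T_\lambda}

\begin{document}

\title{Sharp Local Deadlines Induced by Two-Power Costs in Saturated Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent predefined-time learning designs penalize the coordination error through two powers $|\chi|^p$ and $|\chi|^{2\nu}$, $0<p<2<2\nu$, and select their weight $\lambda$ from a desired deadline. This paper determines which deadline the optimal trajectories actually meet. It considers saturated followers of order $k$ with autonomous error dynamics in normal form, the sum of the local attack-free costs, and small initial errors. A finite deadline for reaching the formation exists if and only if $k=1$, or $p<1$, or $(p,k)=(1,2)$. For $p<1$ and $k\ge2$, the deadline from a ball of radius $R$ has exact order $R^{\alpha}+(R^{2-p}/\lambda)^{\beta}$, uniformly in $\lambda\ge1$, with explicit exponents that decay geometrically in $k$. For $p>1$ and $k\ge2$, worst-case convergence is only exponential, at a rate bounded independently of $\lambda$. For second-order followers this rate equals $1/\sqrt{p-1}$ outside a thin set of initial errors. The rate bound and the exact rate persist along saddle trajectories under matched false-data-injection attacks and disturbances, provided that an attenuation condition holds and the Isaacs equation has a regular solution.
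\end{abstract}

\section{Introduction}

A formation often has to be established by a given time with limited actuation. Finite-time and fixed-time stability describe such requirements through Lyapunov inequalities with fractional powers \cite{BB,Pol}. Actuator limits enter optimal control through a nonquadratic utility whose minimizing policy is a hyperbolic tangent \cite{AKL}. Combining the two raises the problem of choosing a running cost whose optimal trajectories arrive on time.

Inverse-optimal methods start from a Lyapunov function and reconstruct the cost, which then involves the drift or an estimate of it \cite{HL,VuInv}. Vu and Doan proposed a model-independent alternative, first for fixed-time learning \cite{VDfix} and then for predefined-time learning in single systems \cite{VDsingle} and networks \cite{VD}. Their state penalty contains a subquadratic and a superquadratic power of the Euclidean error norm. Its weight is selected so as to certify entry into a residual set by an assigned time. The certificate is an upper estimate whose constants depend on the unknown value function, and \cite{VD} leaves open how short a deadline can be under hard input limits.

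Several direct results are available for other costs. Optimal trajectories arrive in finite time in Fuller's problem \cite{Fuller} and in the higher-order variational problems of Berkovitz and Pollard \cite{BP} and Bernis \cite{Bernis}. Gugat, Schuster, and Zuazua \cite{GSZ} obtained exact arrival from nonsmooth tracking terms. They use an unweighted $L^1$ term for scalar systems, whereas their results for general systems place the arrival time in the cost. The closest work is that of Weng, Chitour, and Mason \cite{WCM}, who proved finite-time convergence for integrator chains, with or without input bounds, when the state cost is convex and homogeneous under a weighted dilation. None of these results covers a power of the Euclidean norm on a chain of length at least two. Such a penalty scales position and velocity alike, so no dilation that rescales time preserves it.

This paper asks what deadline the two-power cost really induces, and how much of it the weight can remove. Learning errors are set aside, so the answer describes the ideal closed loop that a critic tries to approximate. The results concern small initial errors, followers of order $k$ under Assumption~\ref{as:normal}, and the sum of the local costs. Write $p=2\gamma_1\in(0,2)$ for the low power of \cite{VD}.

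Three results are established for $k\ge2$.
\emph{First}, for $p<1$ the attack-free deadline is determined up to constants, jointly in the initial radius and the weight (Theorem~\ref{th:sub}). Its exponents come from a cascade of $k-1$ time scales. For $k\ge3$, no weight recovers the order of the minimum time.
\emph{Second}, for $p>1$ there is an exponential speed limit that no weight removes, and for $k=2$ the rate is computed exactly (Theorem~\ref{th:super}). Under Assumption~\ref{as:game}, this includes the game against false-data-injection (FDI) attacks and disturbances.
\emph{Third}, at $p=1$ the attack-free deadline is finite for $k=2$ and infinite for every $k\ge3$ (Theorem~\ref{th:crit}). Hence the critical power is one, and not the value two suggested by first-order agents.

\textbf{Notation:}
The Euclidean norm is $|\cdot|$, and $\col(\cdot)$ denotes stacking. Positive constants $c,C$ may change from line to line. They depend on the plant and on the fixed cost parameters, but never on $\lambda\ge1$ or on the initial state. Unless stated otherwise, ``small'' means below a threshold with the same independence. The relation $A\asymp B$ means $cB\le A\le CB$.

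\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Consider $N$ followers on a directed graph with Laplacian $\mathbf L$ and pinning matrix $\mathbf B_0$. The matrix $\mathbf H=\mathbf L+\mathbf B_0$ is invertible when the leader is globally reachable. Each follower has $m$ inputs, and $d=Nm$. The stacked input lies in the box $\mathbb U=\prod_{\ell=1}^d[-\bar u_\ell,\bar u_\ell]$ and is charged the utility \cite{AKL}
\[
\mathcal U(u)=2\sum_{\ell=1}^d\bar u_\ell\varrho_\ell\int_0^{u_\ell}\tanh^{-1}(s/\bar u_\ell)\,ds,\qquad \bar u_\ell,\varrho_\ell>0.
\]
This function is continuous and convex on $\mathbb U$, and $\mathcal U(u)\asymp|u|^2$. Put $\bar{\mathbf U}=\diag(\bar u_\ell)$ and $\mathbf R=\diag(\varrho_\ell)$.

\subsection{Problem Formulation}

Follower $i$ has state $x_i=\col(x_{i1},\dots,x_{ik})$, $x_{ij}\in\mathbb R^m$, with $\dot x_{ij}=x_{i,j+1}$ for $j<k$ and $\dot x_{ik}=f_i(x_i)+g_i(x_i)u_i$. Let $e$ stack the deviations from the desired formation, and let $\chi=(\mathbf H\otimes\mathbf I)e$ stack the coordination errors $\chi_i=\col(\chi_{i1},\dots,\chi_{ik})$. Regroup them by derivative order as $z_j=\col(\chi_{1j},\dots,\chi_{Nj})\in\mathbb R^d$, and put $z=\col(z_1,\dots,z_k)$ and $y=\col(z_1,\dots,z_{k-1})$.

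\begin{assumption}[Autonomous error dynamics]\label{as:normal}
The error satisfies
\begin{equation}\label{eq:sys}
\dot z_j=z_{j+1}\quad(j<k),\qquad \dot z_k=F(z)+G(z)u,\qquad u\in\mathbb U,
\end{equation}
where $F$ and $G$ are locally Lipschitz, $F(0)=0$, and $G(0)$ is invertible.
\end{assumption}

Assumption~\ref{as:normal} is in force throughout. It holds, for example, if the leader is globally reachable and at rest, the offsets are constant, $f_i$ and $g_i$ are locally Lipschitz, and at its desired state each follower has $f_i=0$ and $g_i$ invertible. Then $G=(\mathbf H\otimes\mathbf I_m)\diag(g_i)$.

The state penalty of \cite{VD}, summed over the followers, is
\begin{equation}\label{eq:Q}
Q(z)=\sum_{i=1}^N\Big(\chi_i^\top\mathbf Q_i\chi_i+\lambda\kappa_{i1}|\chi_i|^p+\lambda\kappa_{i2}|\chi_i|^{2\nu}\Big),
\end{equation}
with $\mathbf Q_i>0$, $\kappa_{i1},\kappa_{i2}>0$, $0<p<2<2\nu$, and $\lambda\ge1$. Define
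\[
q=Q/\lambda,\qquad q_0(z)=\sum_i\kappa_{i1}|\chi_i|^p,\qquad L(z,u)=q(z)+\mathcal U(u)/\lambda .
\]
The \emph{cost} of a trajectory is $\int L\,dt$, and $W(z)$ is its infimum over trajectories on $[0,\infty)$ that start at $z$. For $N=1$ this is the attack-free local problem of \cite{VD} with no neighboring inputs.

\begin{definition}[Induced deadline]
For small $R$ and $0\le r<R$, the deadline $\T(R,r)\in[0,\infty]$ is the infimum of all $T$ such that every optimal trajectory with $|z(0)|\le R$ satisfies $|z(t)|\le r$ for all $t\ge T$.
\end{definition}

A \emph{curve} is a locally Lipschitz function with $\dot z_j=z_{j+1}$ for $j<k$, and $v=\dot z_k$ is its top derivative. Everywhere, $L\ge q_0\ge c|z|^p$. Fix $\rho\in(0,1]$ and $\bar v>0$ such that, for $|z|\le\rho$, the matrix $G(z)$ is invertible and every $v$ with $|v|\le\bar v$ is produced by some $u\in\mathbb U$. Trajectories in this ball satisfy
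\begin{equation}\label{eq:L}
|v|\le C,\qquad c\big(|z|^p+|v|^2/\lambda\big)\le L\le q_0(z)+C|z|^2+C|v|^2/\lambda .
\end{equation}

\begin{lemma}[Localization and existence]\label{lem:basic}
A trajectory on $[0,\infty)$ with small cost stays in $|z|<\rho$ and satisfies $|z(t)|^{1+p}\le C\int_t^\infty L$. For small $z$, one has $W(z)\le C|z|^p$, and an optimal trajectory exists.
\end{lemma}

\begin{proof}
The derivative of $\min\{|z|,\rho\}^{1+p}$ is at most $CL$ in absolute value, and finite cost forces $\liminf_{t\to\infty}|z|=0$. This proves the first claim. Hermite interpolation joins a small $z$ to the origin in unit time, with state and top derivative bounded by $C|z|$. Thus $W(z)\le C|z|^p$. A minimizing sequence is consequently confined to the ball and equi-Lipschitz. Along a subsequence, the states converge locally uniformly and the inputs converge weakly-$*$. The limit is optimal because \eqref{eq:sys} is affine in $u$ and $\mathcal U$ is convex.
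\end{proof}

Along an optimal trajectory, $W(z(t))=\int_t^\infty L$, so the origin is never left once reached. By autonomy, every arc of an optimal trajectory is cheapest among trajectories of \emph{any duration} with the same endpoints.

To include matched FDI signals and disturbances $\varpi$, add $\mathbf B(z)\varpi$ to $\dot z_k$, with $\mathbf B$ continuous, and use the integrand $Q+\mathcal U-\gamma^2\varpi^\top\mathbf T\varpi$, with $\mathbf T>0$. Writing $\pi=\nabla_{z_k}V$, the saddle policies have the form used in \cite{VD},
\[
u^*=-\bar{\mathbf U}\tanh\big(\tfrac12\mathbf R^{-1}\bar{\mathbf U}^{-1}G^\top\pi\big),\qquad
\varpi^*=\tfrac1{2\gamma^2}\mathbf T^{-1}\mathbf B^\top\pi ,
\]
and the Hamilton--Jacobi--Isaacs (HJI) equation is
\begin{equation}\label{eq:HJI}
0=Q+\mathcal U(u^*)-\gamma^2\varpi^{*\top}\mathbf T\varpi^*
+\sum_{j<k}z_{j+1}^\top\nabla_{z_j}V+\pi^\top(F+Gu^*+\mathbf B\varpi^*).
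\end{equation}

\begin{assumption}[Regular game]\label{as:game}
The matrix $\mathbf M=G\mathbf R^{-1}G^\top-\gamma^{-2}\mathbf B\mathbf T^{-1}\mathbf B^\top$ is positive definite at $z=0$. Near the origin there is a continuous positive definite function $V$ that is $C^1$ and solves \eqref{eq:HJI} for $z\ne0$, with $\pi(z)\to0$ as $z\to0$.
\end{assumption}

The last condition says that $u^*$ is continuous and vanishes at the origin. A \emph{saddle trajectory} is a solution under $(u^*,\varpi^*)$. Assumption~\ref{as:game} is used only in statements about saddle trajectories, and their smallness thresholds may depend on $V$.

\section{Cost-Induced Scales and Comparison Curves}

\subsection{The Cascade for Sublinear Penalties}

Let $p<1$ and $k\ge2$ in this subsection. A short, tall pulse of $z_{j+1}$ then moves $z_j$ cheaply, but the pulse must itself be switched on and off by the next derivative. The resulting scales are as follows. Put
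\[
\vartheta(h)=h+\lambda^{-1/2}h^{1-p/2},\qquad \omega(h)=h^p\vartheta(h).
\]
For a cost level $E>0$, define amplitudes $h_j(E)$ and times $\tau_j(E)$ by
\begin{equation}\label{eq:scales}
h_k=\omega^{-1}(E),\quad \tau_k=\vartheta(h_k),\qquad
h_j=h_{j+1}\tau_{j+1},\quad \tau_j=\tau_{j+1}^{1-p}\quad(j<k).
\end{equation}
Induction gives
\begin{equation}\label{eq:ident}
h_j^p\tau_j=E,\qquad h_j=E\,h_{j+1}^{1-p}.
\end{equation}

The logarithmic derivative of $\vartheta$ lies in $[1-p/2,1]$. Hence the logarithmic derivatives of $h_k$ and $\tau_k$ with respect to $E$ are at least $1/2$ and $1/3$, respectively. With $b_0=(1-p)^{k-1}/3$, relations \eqref{eq:scales} and \eqref{eq:ident} then yield, for $0<s\le1$,
\begin{equation}\label{eq:power}
s^{1/p}\le\frac{h_j(sE)}{h_j(E)}\le s^{1/2},\qquad
s\le\frac{\tau_j(sE)}{\tau_j(E)}\le s^{b_0},\qquad
\frac{h_1(sE)}{h_1(E)}\le s^{(3-p)/2}.
\end{equation}
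Also, $h_k\le E^{1/(1+p)}\le\tau_k$. All scales therefore tend to zero with $E$, uniformly in $\lambda$. For small $E$, one has $h_1\le\dots\le h_k$ and $\tau_k\le\dots\le\tau_1\le1$.

A state is \emph{at rest} if $z_2=\dots=z_k=0$. A \emph{hop} is a trajectory on a compact interval that starts and ends at rest. Its \emph{displacement} is the increment of $z_1$.

\begin{lemma}[Amplitude bounds]\label{lem:amp}
If a trajectory starts at rest, stays in $|z|\le\rho$, and has cost at most $E$, then $|z_j|\le Ch_j(E)$ for $j\ge2$, and $\int|z_2|\le Ch_1(E)$.
\end{lemma}

\begin{proof}
By \eqref{eq:L},
$\frac d{dt}\omega(|z_k|)\le C\big(|z_k|^p+\lambda^{-1/2}|z_k|^{p/2}|v|\big)\le CL$.
This is the usual argument for inequalities of Sz.-Nagy type \cite{Nagy}, and it gives $|z_k|\le Ch_k$. If $|z_{j+1}|\le Ch_{j+1}$, then
\[
\int|z_{j+1}|\le Ch_{j+1}^{1-p}\int|z|^p\le Ch_{j+1}^{1-p}E=Ch_j .
\]
Descending induction completes the proof.
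\end{proof}

\begin{lemma}[Nested steering]\label{lem:steer}
Let $E$ be small. Suppose that $|z_1|\le h_2(E)$, $|z_1'-z_1|\le h_1(E)$, and $|z_j|,|z_j'|\le h_j(E)$ for $j\ge2$. Then a trajectory of norm at most $Ch_k(E)$ joins $z$ to $z'$ in time at most $C\tau_2(E)$ and at cost at most $CE$.
\end{lemma}

\begin{proof}
Set $\tau_{k+1}=\tau_k$. We prove the following for $j=k,\dots,1$. Any two points of the box $\{|z_l|\le h_l,\ j\le l\le k\}$ are joined by a curve of the subchain $(z_j,\dots,z_k)$ of duration at most $C\tau_{j+1}$, with
\[
|v|\le\bar v,\qquad |z_l|\le Ch_l,\qquad \int\Big(\sum_{l\ge j}|z_l|^p+|v|^2/\lambda\Big)\le CE .
\]
For $j=k$, move along a segment in time $2\tau_k/\bar v$. Then $|v|\le\bar vh_k/\tau_k$, so $|v|\le\bar v$ and $|v|^2/\lambda\le\bar v^2h_k^p$.

Assume the claim for $j+1$. Each move that it provides changes $z_j$ by at most $Ch_{j+1}\tau_{j+1}=Ch_j$. Use one such move at the beginning to bring $(z_{j+1},\dots,z_k)$ to zero, and one at the end to bring it from zero to its target. It remains to change $z_j$ by a prescribed vector $D$, $|D|\le C'h_j$, with the higher blocks zero at both ends.

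Taking one coordinate in the induction hypothesis, steer the scalar subchain from zero to $(h_{j+1},0,\dots,0)$, hold it there for time $K\tau_{j+1}$, and steer it back. This changes $z_j$ by some $S\ge(K-C)h_j$. Fix $K$ so that $S\ge C'h_j$, and multiply the scalar curve by $D/S$. Holding contributes at most $Kh_{j+1}^p\tau_{j+1}=KE$ to the integral, and the new block contributes at most $Ch_j^p\tau_{j+1}\le CE$. This proves the claim.

Finally, use the case $j=1$ with first blocks $0$ and $z_1'-z_1$, and translate by $z_1$. The translation adds at most $Ch_2^p\tau_2=CE$ to the integral. The resulting curve is a trajectory, and \eqref{eq:L} bounds its cost.
\end{proof}

Merely scaling a hop could violate the input constraint. The next lemma avoids this by slowing the hop slightly.

\begin{lemma}[Translation and stretching]\label{lem:move}
Consider a hop in a small ball about the origin, with cost $\Delta$, duration $\ell$, and displacement $D$. Let $w\in\mathbb R^d$, $\delta\ge0$, and $\mu>0$ satisfy $\mu\ge|w|+\int|z_2|$, with $\epsilon=\delta+\mu$ small. Then there is a hop whose initial position is shifted by $w$, whose displacement is $(1+\delta)D$, and whose cost is at most $(1+C\epsilon)\Delta+C\mu^p\ell$.
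\end{lemma}

\begin{proof}
Let $\theta=1-K\epsilon$, with $K\ge1$ to be fixed, and define
\[
\tilde z_1(t/\theta)=z_1(t)+w+\delta\,(z_1(t)-z_1(0)).
\]
At corresponding times, $|\tilde z_1-z_1|\le\mu$, $\tilde z_j=(1+\delta)\theta^{j-1}z_j$ for $j\ge2$, and $\tilde v=(1+\delta)\theta^kv$. The required input satisfies
\[
G(\tilde z)(\tilde u-\theta^ku)=\theta^k\big[(1+\delta)G(z)-G(\tilde z)\big]u+(1+\delta)\theta^kF(z)-F(\tilde z).
\]
Hence $|\tilde u-\theta^ku|\le C_0(\epsilon|u|+K\epsilon|z|+\mu)$, with $C_0$ independent of $K$. Put $s=1-\theta^k\in[K\epsilon,kK\epsilon]$. Then
\[
\tilde u=(1-s)u+su',\qquad |u'|\le C_0\Big(\frac{|u|}K+|z|+\frac{\mu}{K\epsilon}\Big).
\]
Fix $K$ large, and then take the ball and $\epsilon$ small. Then $u'\in\mathbb U$, so $\tilde u\in\mathbb U$. Convexity gives
\[
\mathcal U(\tilde u)\le\mathcal U(u)+C\epsilon(|u|^2+|z|^2)+C\mu .
\]
Rescaling the blocks $j\ge2$ changes each $\chi_i$ by at most $C\epsilon|\chi_i|$. The change of $z_1$ is controlled by the $p$-H\"older continuity of $q$ on the unit ball. Therefore $q(\tilde z)\le(1+C\epsilon)q(z)+C\mu^p$. It follows that $L(\tilde z,\tilde u)\le(1+C\epsilon)L(z,u)+C\mu^p$, and integration with the factor $1/\theta$ proves the lemma.
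\end{proof}

\subsection{Comparison Curves for Optimal and Saddle Trajectories}

Now let $p\in(0,2)$ and $k\ge1$ be arbitrary. Along a trajectory, write $X(t)=\int_t^\infty q_0(z)$.

\begin{lemma}[Tail comparison]\label{lem:tail}
An optimal or saddle trajectory with small initial state remains small and tends to zero. If a curve $\zeta$ starts at $z(t)$, tends to zero, and keeps $|\zeta|+|\dot\zeta_k|$ small, then
\begin{equation}\label{eq:tail}
X(t)\le\int_0^\infty\big[q_0(\zeta)+C|\zeta|^2+C|\dot\zeta_k|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
For optimal trajectories, use Lemma~\ref{lem:basic}, the inequality $X(t)\le W(z(t))$, and \eqref{eq:L}.

For the game, $u^*=-\frac12\mathbf R^{-1}G^\top\pi+O(|\pi|^3)$ and $\mathcal U(u)=u^\top\mathbf Ru+O(|u|^4)$. Along any curve in a small punctured neighborhood of the origin, \eqref{eq:HJI} thus gives
\[
\dot V=-Q+\tfrac14\pi^\top\mathbf M\pi+\pi^\top(v-F)+O(|\pi|^4)\ge-Q-C|v-F|^2 .
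\]
Integrate along $\zeta$ up to its first zero, or up to infinity. This bounds $V(z(t))/\lambda$ by the right side of \eqref{eq:tail}. Along a saddle trajectory, $v-F=-\frac12\mathbf M\pi+O(|\pi|^3)$, so $\dot V\le-Q$. This yields stability, convergence, and $X(t)\le V(z(t))/\lambda$.
\end{proof}

\begin{lemma}[Tail bounds]\label{lem:bounds}
Along the trajectories of Lemma~\ref{lem:tail}, the following hold at every time.

(i) If $p\ge1$, or if $k=1$ and the $y$ term is omitted, then $X\le C(|y|^p+|z_k|^{1+p/2})$.

(ii) Let $k=2$, $p\ge1$, $\sigma\ge1$, and $0<\eta\le1/\sigma$, with $\sigma|z|/\eta$ small. Then
\[
X\le\big(\Phi_\sigma(y)^{1/p}+C\sigma\eta^{1/p}|z|\big)^p+C\sigma^2|z|^2/\eta,
\qquad
\Phi_\sigma(y)=\frac{(1+\sigma^2)^{p/2}}{p\sigma}\sum_i\kappa_{i1}|\chi_{i1}|^p ,
\]
where $C$ is independent of $\sigma$ and $\eta$.
\end{lemma}

\begin{proof}
For (i), bring $z_k$ linearly to zero in time $\eta=|z_k|^{1-p/2}$. Then $|v|=|z_k|^{p/2}$, and the contribution to \eqref{eq:tail} is at most $C\eta(|y|^p+|z_k|^p)$. For $k=1$ this finishes the curve. Otherwise the remaining state has norm at most $C(|y|+\eta|z_k|)$. Hermite interpolation removes it in unit time and contributes at most $C(|y|^p+\eta|z_k|^p)$, because $p\ge1$.

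For (ii), take $\zeta_1(t)=e^{-\sigma t}y+te^{-t/\eta}(z_2+\sigma y)$. The functional $(\int q_0)^{1/p}$ is a norm on curves. It equals $\Phi_\sigma(y)^{1/p}$ on the first summand and is at most $C\sigma\eta^{1/p}|z|$ on the second. Moreover, $|\zeta|+|\dot\zeta_2|\le C\sigma|z|/\eta$ and $\int(|\zeta|^2+|\dot\zeta_2|^2)\le C\sigma^2|z|^2/\eta$.
\end{proof}

\section{Deadline Analysis}

\subsection{The Sharp Deadline for $p<1$}

Lemma~\ref{lem:steer} and the dissipation inequality $\dot W\le-c|z|^p$ lead to a time of order $\tau_1(W)$. The sharp order is the smaller quantity $\tau_2(W)$. To obtain it, one must rule out optimal trajectories that wait or advance by many small hops. The proof below merges such hops. It borrows the idea of strict subadditivity from concentration-compactness \cite{Lions}, and the idea of absorbing a small component into a large one from volume-fixing variations \cite{Maggi}.

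\begin{proposition}[Optimal arcs do not wait]\label{pr:wait}
Let $p<1$ and $k\ge2$. There is a constant $\Lambda$, independent of $\lambda$, with the following property. If an optimal trajectory has small initial state and does not vanish on a compact interval $I$ of positive length, then
\begin{equation}\label{eq:wait}
|I|<\Lambda\,\tau_2(\Delta(I)),\qquad \Delta(I)=\int_IL .
\end{equation}
\end{proposition}

\begin{proof}
The constants $\eta,\delta_0,n_0,n,\varepsilon,\Lambda$ are chosen in this order, and the initial state is then taken small. Constants written $C$ or $C_1$ do not depend on these choices.

\emph{Step 1: A shortest counterexample.}
Suppose that \eqref{eq:wait} fails on some interval. There $L$ has a positive lower bound, and $\tau_2(E)\ge E^{1/(1+p)}$. Hence all sufficiently short subintervals satisfy \eqref{eq:wait}. By compactness there is a shortest violating subinterval $I$. Put $\ell=|I|$ and $E=\Delta(I)$, which is small. By continuity, $\ell=\Lambda\tau_2(E)$. Minimality and \eqref{eq:power} show that every subinterval of length at least $\ell/(2n+1)$ has cost at least $\varsigma E$, where $\varsigma=(2n+1)^{-1/b_0}$.

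\emph{Step 2: Cutting into hops.}
Divide $I$ into $2n+1$ equal parts. In the odd-numbered parts choose times $t_0<\dots<t_n$ with
\[
|z(t_l)|^p\le C(2n+1)E/\ell=C(2n+1)\Lambda^{-1}h_2(E)^p .
\]
For large $\Lambda$, \eqref{eq:power} gives $|z(t_l)|\le h_2(\varepsilon E)$. At each $t_l$, use Lemma~\ref{lem:steer} at level $\varepsilon E$ to insert an excursion from $z(t_l)$ to $(z_1(t_l),0,\dots,0)$ and back. The insertions cost at most $Cn\varepsilon E$ in total.

The modified arc contains $n$ consecutive hops. For small $\varepsilon$ and large $\Lambda$, their durations are at most $2\ell$ and their costs satisfy $\varsigma E\le\Delta_l\le2E$. By Lemma~\ref{lem:amp}, their displacements obey
\[
|D_l|\le\int_{\text{hop }l}|z_2|\le C_1h_1(\Delta_l),\qquad C_1\ge1 .
\]
If $n$ is large in terms of $\eta$ and $n_0$, the pigeonhole principle gives a set $\mathcal S$ of $n_0$ indices whose vectors $D_l/h_1(\Delta_l)$ lie within distance $\eta$ of one another.

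\emph{Step 3: Merging.}
We change the hops in $\mathcal S$ while preserving their total displacement. The cost of translating hops is postponed to Step 4.

Suppose first that $\Delta_l\le\delta_0\Delta_{l'}$ for some $l,l'\in\mathcal S$. Put $\delta=h_1(\Delta_l)/h_1(\Delta_{l'})\le\delta_0$. By \eqref{eq:ident} and \eqref{eq:power},
\[
\delta\Delta_{l'}=\Delta_l\Big(\frac{h_2(\Delta_l)}{h_2(\Delta_{l'})}\Big)^{1-p}\le\delta_0^{(1-p)/2}\Delta_l,
\qquad
|D_l-\delta D_{l'}|\le\eta h_1(\Delta_l)\le h_1(\eta^p\Delta_l).
\]
Stretch hop $l'$ by the factor $1+\delta$ using Lemma~\ref{lem:move}. Replace hop $l$ by a new hop with displacement $D_l-\delta D_{l'}$, using Lemma~\ref{lem:steer} at level $\eta^p\Delta_l$. The cost $\Delta_l$ is thereby replaced by at most $C(\delta_0^{(1-p)/2}+\eta^p)\Delta_l$. Choose $\eta$ and $\delta_0$ so that this is at most $\Delta_l/2$.

Otherwise, all costs in $\mathcal S$ exceed $\delta_0\Delta_*$, where $\Delta_*=\max_{l\in\mathcal S}\Delta_l$. By the last inequality in \eqref{eq:power},
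\[
\Big|\sum_{l\in\mathcal S}D_l\Big|\le C_1n_0h_1(\Delta_*)\le h_1\big((C_1n_0)^{2/(3-p)}\Delta_*\big).
\]
Delete all these hops and put one new hop, with their total displacement, in the place of one of them. By Lemma~\ref{lem:steer} it costs at most $Cn_0^{2/(3-p)}\Delta_*$. Since $2/(3-p)<1$, a large $n_0$ makes this at most $n_0\delta_0\Delta_*/2$, which is at most half of the deleted cost.

In both cases at least $\varsigma E/2$ is saved.

\emph{Step 4: Reassembly.}
Translate the retained hops so that consecutive endpoints match. The first and last positions are unchanged, and Lemma~\ref{lem:move} applies with $\mu=Cnh_1(E)$. The additional cost not counted in Step 3 is at most
\[
Cn(\mu E+\mu^p\ell)=o(E)\qquad(E\to0),
\]
uniformly in $\lambda$, because $h_1(E)^p\ell=\Lambda E\,\tau_2(E)^p$.

The new hop has level at least $\eta^p\varsigma E$ and starts at a position of norm at most $h_2(\varepsilon E)+\mu$. If $\varepsilon\le\eta^p\varsigma/4$ and $E$ is small, this norm is at most $h_2(\eta^p\varsigma E)$, since $\mu/h_2(E)=Cn\tau_2(E)\to0$. Thus the position hypothesis of Lemma~\ref{lem:steer} holds.

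The resulting trajectory joins $z(t_0)$ to $z(t_n)$. Its cost minus that of the original arc is at most $Cn\varepsilon E-\varsigma E/2+o(E)$. This is negative for small $\varepsilon$ and $E$, which contradicts optimality.
\end{proof}

\begin{theorem}[Sharp deadline law]\label{th:sub}
Let Assumption~\ref{as:normal} hold, with $0<p<1$ and $k\ge2$. Define
\[
n_k=\sum_{j=0}^{k-2}(1-p)^j,\qquad
\alpha=\frac{(1-p)^{k-2}}{1+n_k},\qquad
\beta=\frac{(1-p)^{k-2}}{2+(2-p)n_k}.
\]
There is $R_0>0$ such that, for all $\lambda\ge1$, $0<R\le R_0$, and $0\le r\le R/2$,
\begin{equation}\label{eq:law}
\T(R,r)\asymp R^{\alpha}+\Big(\frac{R^{2-p}}{\lambda}\Big)^{\beta}.
\end{equation}
\end{theorem}

\begin{proof}
Define $E$ by $h_1(E)=R$. Since $h_1(E')\ge(E')^{1/p}$ for small $E'$, one has $E\le R^p$. Lemma~\ref{lem:steer} gives $W\le CE$ on the ball of radius $R$. By Proposition~\ref{pr:wait}, every optimal trajectory from this ball reaches the origin by time $\Lambda\tau_2(CE)\le C\tau_2(E)$.

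Conversely, start at rest with $|z_1|=R$. Lemma~\ref{lem:amp} gives $|\dot z_1|\le Ch_2(E)$. Reaching the ball of radius $R/2$ therefore takes time at least $ch_1(E)/h_2(E)=c\tau_2(E)$. Hence $\T(R,r)\asymp\tau_2(E)$.

Put $s=\tau_k(E)$. By \eqref{eq:scales}, $\tau_2=s^{(1-p)^{k-2}}$ and $R=h_ks^{n_k}$. The equation $s=\vartheta(h_k)$ becomes
\[
1=\frac{R}{s^{1+n_k}}+\Big(\frac{R^{2-p}}{\lambda s^{2+(2-p)n_k}}\Big)^{1/2}.
\]
Both terms are at most one, and one of them is at least $1/2$. Thus
$s\asymp R^{1/(1+n_k)}+(R^{2-p}/\lambda)^{1/(2+(2-p)n_k)}$,
which proves \eqref{eq:law}.
\end{proof}

\begin{remark}[Comparison with minimum time]
The worst-case minimum time from the ball of radius $R$ has order $R^{1/k}$. The lower bound follows from $|v|\le C$, and the upper bound from Hermite interpolation over a time $CR^{1/k}$. For $k=2$, one has $\alpha=1/2$ and $\beta=1/(4-p)$, so this order is attained once $\lambda\ge R^{-p/2}$. For $k\ge3$, one has $1+n_k>k(1-p)^{k-2}$ and hence $\alpha<1/k$. The ratio of the induced deadline to the minimum time then diverges as $R\to0$, however $\lambda$ is chosen.
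\end{remark}

\subsection{The Speed Limit for $p>1$}

For quadratic costs, it is classical that some closed-loop modes can remain slow as control becomes cheap \cite{KS}. The next theorem shows that this obstruction survives for every power above one, even though $|z|^p/|z|^2$ is unbounded at the origin.

\begin{theorem}[Weight-independent speed limit]\label{th:super}
Let Assumption~\ref{as:normal} hold, with $1<p<2$ and $k\ge2$. Consider an optimal trajectory, or a saddle trajectory under Assumption~\ref{as:game}, whose initial state is small, nonzero, and satisfies
\begin{equation}\label{eq:good}
|z_k|^{1+p/2}\le|y|^p .
\end{equation}
There is $\sigma_*>0$, independent of $\lambda$ and of the trajectory, such that
\begin{equation}\label{eq:speed}
|y(t)|\ge\tfrac12|y(0)|e^{-\sigma_*t},\qquad t\ge0 .
\end{equation}
If $k=2$, then
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac{\log|y(t)|}{t}=-\frac1{\sqrt{p-1}} .
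\end{equation}
For every $k\ge2$, small $R$, and $0<r\le R/4$, one has
$c\log(R/r)\le\T(R,r)\le C\log(1/r)$.
\end{theorem}

\begin{proof}
Call a time $t$ \emph{good} if $a=|y(t)|>0$ and \eqref{eq:good} holds at $t$. At a good time, Lemma~\ref{lem:bounds}(i) gives $\int_t^\infty|z|^p\le Ka^p$ for a constant $K$. Choose $\tau>0$ with $\tau^{1-1/p}K^{1/p}\le1/2$. Since $|\dot y|\le|z|$, H\"older's inequality gives $|y|\ge a/2$ on $[t,t+\tau]$. Some $t'\in[t+\tau/2,t+\tau]$ satisfies $|z(t')|^p\le2Ka^p/\tau$. As $a$ is small and $1+p/2>p$,
\[
|z_k(t')|^{1+p/2}\le Ca^{1+p/2}\le(a/2)^p\le|y(t')|^p .
\]
Thus $t'$ is good. We obtain good times $0=t_0<t_1<\cdots$ with gaps in $[\tau/2,\tau]$, and $|z(t_n)|\le C|y(t_n)|$ for $n\ge1$. On $[t_n,t_{n+1}]$ one has $|y|\ge2^{-n-1}|y(0)|$. This proves \eqref{eq:speed} with $\sigma_*=(2\log2)/\tau$.

Taking $z_k(0)=0$ and $|y(0)|=R$ gives the lower bound on $\T$. For the upper bound, Lemma~\ref{lem:basic} gives $\dot W\le-c|z|^p\le-cW$, and hence $|z(t)|^{1+p}\le CR^pe^{-ct}$.

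Now let $k=2$ and $\sigma=(p-1)^{-1/2}$. This number is the unique minimizer of $(1+s^2)^{p/2}/s$ over $s>0$. Applying this fact and the Cauchy--Schwarz inequality to each follower shows that
\[
\mathcal D(z)=q_0(z)+z_2^\top\nabla\Phi_\sigma(y)\ge0,
\]
with equality exactly when $z_2=-\sigma y$. Lemma~\ref{lem:bounds}(ii), with $\eta=|z|^{1-p/2}$, gives
\[
\int_{t_n}^\infty\mathcal D=X(t_n)-\Phi_\sigma(y(t_n))=o\big(|y(t_n)|^p\big).
\]
By homogeneity and compactness of the unit sphere, for every $\epsilon>0$ there is $C_\epsilon$ such that $|z_2+\sigma y|^p\le\epsilon|z|^p+C_\epsilon\mathcal D(z)$. Therefore $\int_{t_n}^\infty|\dot y+\sigma y|^p=o(|y(t_n)|^p)$. Variation of constants and H\"older's inequality yield
\[
y(t)=e^{-\sigma(t-t_n)}y(t_n)+o(|y(t_n)|)
\]
uniformly on $[t_n,t_{n+1}]$. Summing the increments of $\log|y|$ proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
Condition \eqref{eq:good} excludes only the cusp $|y|<|z_k|^{1/p+1/2}$, which has Lebesgue density zero at the origin. The rate in \eqref{eq:rate} is independent of the weight, the graph, the drift, the actuator bounds, and the attenuation level.
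\end{remark}

\subsection{The Critical Power}

At $p=1$ the answer depends on the order. The negative part below uses convex duality for variational problems, in the spirit of \cite{Rock}. The required duality statement is proved directly.

\begin{theorem}[Critical power]\label{th:crit}
Let Assumption~\ref{as:normal} hold, with $p=1$, $\lambda\ge1$, and $R>0$ small.

(i) If $k=2$, then $\T(R,0)\le CR^{1/20}$.

(ii) If $k\ge3$, then $\T(R,0)=\infty$.
\end{theorem}

\begin{proof}[Proof of (i)]
Put $\Phi(y)=\sum_i\kappa_{i1}|\chi_{i1}|$. Lemma~\ref{lem:bounds}(ii), with $\sigma=|z|^{-1/5}$ and $\eta=|z|^{2/5}$, gives $X\le\Phi(y)+C|z|^{6/5}$. On the other hand, $|\chi_{i1}(t)|\le\int_t^\infty|\chi_{i2}|$ and $|\chi_i|-|\chi_{i2}|\ge|\chi_{i1}|^2/(2|z|)$. Hence
\[
\int_t^\infty\frac{|y|^2}{|z|}\le C\big(X(t)-\Phi(y(t))\big)\le C|z(t)|^{6/5},
\]
where the integrand is zero at $z=0$.

Let $E=X(t)>0$ and $\tau=E^{1/20}$. Some $t'\in[t,t+\tau]$ has $|z(t')|\le CE/\tau$. By Chebyshev's inequality, some $t''\in[t',t'+\tau]$ satisfies both $|z|\le CE/\tau$ and $|y|^2/|z|\le C\tau^{-1}(E/\tau)^{6/5}$. For small $E$, it follows that
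\[
X(t'')\le CE^{11/10}\tau^{-8/5}+C(E/\tau)^{6/5}\le E/2 .
\]
Thus $X$ is halved within time $2E^{1/20}$. Summing these times and using $X(0)\le CR$ proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $\T(R,0)<T<\infty$. For a scalar function $x$, write $Jx=\col(x,\dot x,\dots,x^{(k-1)})$. For a Lipschitz path $\psi=(\psi_1,\dots,\psi_{k-1})$, put $\psi_0=0$ and
\[
\xi_j=\dot\psi_j+\psi_{j-1}\quad(j<k),\qquad \xi_k=\psi_{k-1}.
\]
Then
\begin{equation}\label{eq:dual}
\frac d{dt}\sum_{j<k}\psi_jx^{(j-1)}=\xi^\top Jx .
\end{equation}
Call $\psi$ \emph{feasible} if $|\xi|\le1$ almost everywhere. Let $\mathcal K_T$ be the set of initial values of paths that are feasible on $[0,T]$.

\emph{Step 1: $\mathcal K_T$ is closed and equals $\mathcal K_{T+1}$.}
Let $\mathcal P$ be the closed set of vectors $\psi^0$ such that
\[
\Big|\sum_{j<k}\psi_j^0x^{(j-1)}(0)\Big|\le\int_0^{T+1}|Jx|
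\]
for all smooth $x$ on $[0,T+1]$ that vanish near $T+1$.

Given such an $x$, place $\epsilon x$ in the first coordinate of $\chi_{11}$ and set the other coordinates of $z_1$ to zero. For small $\epsilon$ this defines a trajectory with cost $\kappa_{11}\epsilon\int|Jx|+O(\epsilon^2)$. An optimal trajectory with the same initial state vanishes at time $T$. Its first coordinate, divided by $\epsilon$, is a function $x_\epsilon$ with
\[
Jx_\epsilon(0)=Jx(0),\qquad Jx_\epsilon(T)=0,\qquad
\int_0^T|Jx_\epsilon|\le\int_0^{T+1}|Jx|+O(\epsilon).
\]
Applying \eqref{eq:dual} to $x_\epsilon$ and letting $\epsilon\to0$ gives $\mathcal K_T\subset\mathcal P$.

If $\psi^0\in\mathcal P$, the Hahn--Banach theorem in $L^1([0,T+1];\mathbb R^k)$ provides $\xi$ with $|\xi|\le1$ and $\sum_{j<k}\psi^0_jx^{(j-1)}(0)=-\int\xi^\top Jx$ for all these $x$. Solve $\dot\psi_j+\psi_{j-1}=\xi_j$, $j<k$, from $\psi^0$. Integration by parts leaves $\int(\xi_k-\psi_{k-1})x^{(k-1)}=0$. Here $x^{(k-1)}$ is an arbitrary smooth function vanishing near $T+1$, so $\xi_k=\psi_{k-1}$. Thus $\mathcal K_T\subset\mathcal P\subset\mathcal K_{T+1}\subset\mathcal K_T$.

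\emph{Step 2: A path from a boundary point.}
Write $a=\psi_{k-1}$, $g=-\psi_{k-2}$, $b=\sqrt{1-a^2}$, and $\xi'=(\xi_1,\dots,\xi_{k-2})$. Along a feasible path,
\[
\dot a=g+\xi_{k-1},\qquad |\xi'|^2+\xi_{k-1}^2\le b^2 .
\]
Let $\eta>0$ be small in terms of $T$. Since $k\ge3$, we may consider initial values of the form $(0,\dots,0,-\eta,a)$. The constant path with $a=\sqrt{1-\eta^2}$ is feasible. By Step 1, there is a largest $a_*\le1$ for which such an initial value lies in $\mathcal K_T$, and $a_*\ge\sqrt{1-\eta^2}$. Take a path from this point that is feasible on $[0,T+1]$.

Let $t_1\le T$ be maximal such that $b\le(1+\eta)g$ and $g\le2\eta$ on $[0,t_1]$. Both inequalities are strict at time zero. On this interval, $b\le4\eta$, $a>0$, and
\[
|\xi'|^2\le(b-\xi_{k-1})(b+\xi_{k-1})\le8\eta\,(b-g+\dot a)\le8\eta\,(2\eta^2+\dot a).
\]
As $1-a_*\le\eta^2$, integration gives $\int_0^{t_1}|\xi'|\le C_T\eta^{3/2}$.

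Keep the path on $[0,t_1]$, and continue $\psi_1,\dots,\psi_{k-2}$ with $\xi'=0$. These components solve a linear system driven by $\xi'$ and start at an equilibrium of it. Hence
\[
|g-\eta|\le C_T\eta^{3/2}\ \text{ on }[0,T],\qquad
|\dot g|\le C_T\eta^{3/2}\ \text{ on }(t_1,T].
\]
If $t_1<T$, it follows that $b(t_1)=(1+\eta)g(t_1)$. In that case, continue the last component by $a=\sqrt{1-(1+\eta)^2g^2}$. Then $|\dot a|\le Cg|\dot g|\le\eta g$, so $|\xi_{k-1}|\le(1+\eta)g=b$. The continuation is therefore feasible and has $0<a<1$.

One also has $a<1$ on $[0,t_1]$. Indeed, $a(t)=1$ would give $b(t)=0<g(t)$. The original path, which exists up to $T+1$, would then satisfy $\dot a\ge g-b>0$ just after $t$, and $a$ would exceed one.

\emph{Step 3: Contradiction.}
We have a feasible path on $[0,T]$ from $(0,\dots,0,-\eta,a_*)$ with $|\psi_{k-1}|<1$ throughout. It solves
\[
\dot\psi_j=-\psi_{j-1}+\sqrt{1-\psi_{k-1}^2}\;w_j(t),\qquad j<k,
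\]
for a measurable $w$ with $|w|\le1$. This equation is locally Lipschitz where $|\psi_{k-1}|<1$, and its solutions there are feasible. By continuous dependence, all nearby initial values belong to $\mathcal K_T$. This contradicts the maximality of $a_*$.
\end{proof}

\begin{corollary}[Complete classification]\label{cor:all}
Let Assumption~\ref{as:normal} hold, with $0<p<2$, $\lambda\ge1$, and $R>0$ small. Then $\T(R,0)<\infty$ if and only if $k=1$, or $p<1$, or $(p,k)=(1,2)$.
\end{corollary}

\begin{proof}
For $k=1$, Lemma~\ref{lem:bounds}(i) gives $\dot X\le-c|z|^p\le-cX^{2p/(2+p)}$, and the last exponent is below one. Theorems~\ref{th:sub}--\ref{th:crit} cover $k\ge2$.
\end{proof}

\subsection{Discussion}

The gain selection in \cite{VD} requires $\lambda\bar c^{-\nu}$ to exceed a deadline-dependent threshold, where $V\le\bar c|z|^2$ on a fixed annulus. The constant $\bar c$ itself depends on $\lambda$. For $p\ge1$ and $k\ge2$, the inequality $|y(0)|^p\le p\int_0^\infty|z|^p$ shows that the unnormalized value is at least $c\lambda|y|^p$. Thus $\bar c\ge c\lambda$, and $\lambda\bar c^{-\nu}\le C\lambda^{1-\nu}$ tends to zero. In the present setting, that gain condition therefore cannot be met merely by increasing the weight. This does not contradict entry into a residual set whose radius depends on the gains. For $p>1$, however, \eqref{eq:speed} shows that any radius guaranteed at time $T$ for the ideal closed loop is at least $\frac12Re^{-\sigma_*T}$.

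The analysis is local and concerns the summed cost. It does not treat critic errors or Nash equilibria among followers. Theorems~\ref{th:sub} and~\ref{th:crit} are attack-free, and the existence of the HJI solution in Assumption~\ref{as:game} is assumed. The exponent $1/20$ in Theorem~\ref{th:crit}(i) is not claimed to be sharp. Theorem~\ref{th:crit}(ii) excludes a common deadline on every ball, without identifying which individual trajectories arrive.

\section{Analytical Example}

The figures in this section are evaluations of the formulas above, not simulation results. Take four double integrators on the pinned cycle used in \cite{VD}, with the leader at rest. The exponent $\gamma_1=0.65$ chosen there gives $p=1.3$. By \eqref{eq:rate}, a small position error released from rest decays at the asymptotic rate $1/\sqrt{0.3}\approx1.83$. Each further decimal digit of accuracy takes on average about $1.26$ time units, whatever the weight and the actuator bounds.

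Choosing $\gamma_1=1/4$, so that $p=1/2$, gives a finite deadline for followers of every order. Table~\ref{tab:exp} lists the exponents. For $k=4$, halving the weight-dependent term in \eqref{eq:law} requires multiplying $\lambda$ by $2^{18.5}\approx3.7\times10^5$.

\begin{table}[h]
\centering
\caption{Exponents in $\T(R,0)\asymp R^\alpha+(R^{3/2}/\lambda)^\beta$ for $p=1/2$}
\label{tab:exp}
\begin{tabular}{lcccc}
\toprule
Follower order $k$ & $2$ & $3$ & $4$ & $5$\\
\midrule
Minimum-time exponent $1/k$ & $1/2$ & $1/3$ & $1/4$ & $1/5$\\
Saturation exponent $\alpha$ & $1/2$ & $1/5$ & $1/11$ & $1/23$\\
Weight exponent $\beta$ & $2/7$ & $2/17$ & $2/37$ & $2/77$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper determined when the summed two-power cost induces a finite local deadline for saturated followers in normal form. In the notation of \cite{VD}, the exact condition is $\gamma_1<1$ for first-order followers, $\gamma_1\le1/2$ for second-order followers, and $\gamma_1<1/2$ for all higher orders. For orders two and above, the deadline follows the sharp law \eqref{eq:law} when $\gamma_1<1/2$, and worst-case convergence obeys a weight-independent exponential speed limit when $\gamma_1>1/2$. Extending \eqref{eq:law} to nonsmooth game values and to Nash equilibria among followers remains open.

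\end{document}
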